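# HOW MANY SIXTH ORDER SOLVERS CAN BE RANKED ARBITRARILY UNDER THE SAME SET OF CRITERIA?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Run $k$ distinct sixth order members, with rational weights, of the family studied by Argyros and George on one smooth system of $d$ equations. Start them at one point, and rank them by their errors after each step. We ask when every infinite sequence of rankings can occur. Throughout, each solver must have Q-order exactly six, and errors at the same step must differ by at least a fixed factor greater than one. If $(k!)^{1/k}>6^{d-1}$, some sequence occurs for no system and no norm. If $(k!)^{1/k}\leqslant(1-10^{-5})6^{d-1}$, every sequence occurs for a suitable norm. If $k\leqslant 6^{d-1}$, every sequence occurs for every norm. Thus, when the norm may be chosen, the largest possible $k$ in dimensions $1,2,3,4$ is exactly $1,13,94,583$. The examples are polynomial systems arbitrarily close to the identity, and they satisfy one common set of first-derivative convergence criteria.

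**Key words:** *sixth order methods, local convergence, comparison of solvers, entropy.*

**2010 Mathematical Subject Classification:** *65H10, 65J15, 37B40*

## 1. Introduction

Let $X$ be a real normed space of dimension $d$, and let $F:\Omega\subset X\to X$ have a simple zero $x_*$. We consider the solvers of Alzahrani, Behl and Alshomrani [1]:

$$
\begin{aligned}
y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-A(V_n)F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=z_n-2\big(3B_n^{-1}-F'(x_n)^{-1}\big)F(z_n),
\end{aligned}\tag{1}
$$

where $B_n=F'(x_n)+F'(y_n)$ and $V_n=B_n^{-1}F'(x_n)$. By a *weight* we mean a real rational function $A$ satisfying the conditions for order six,

$$A(\tfrac12)=1,\qquad A'(\tfrac12)=3,\qquad A''(\tfrac12)=24.\tag{2}$$

Argyros and George [2] gave a convergence ball and error bounds for (1) under criteria involving only $F'$. They pointed out that such solvers are usually compared on examples; see, for instance, [3]. They asked whether the outcome survives a change of example, and which solver has the smaller errors under common assumptions.

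For a scalar equation, the errors of a solver of exact order six satisfy $e_{n+1}\sim Ke_n^6$. Hence $e_n\sim K^{-1/5}r^{6^n}$ for some $r\in(0,1)$, and the ranking settles unless two errors are asymptotically equal. One might hope that it settles for systems too, or that sharper estimates of the kind given in [2] could predict it.

Both hopes fail in the plane. Under one set of criteria, and from one starting point in the ball of [2], two solvers can exchange the lead in any prescribed pattern, each time by an arbitrarily large prescribed factor. With a suitable norm, thirteen solvers can follow any prescribed sequence of rankings. Fourteen cannot, if the order is exactly six and the errors stay separated by a fixed factor. Under these two requirements, we locate the corresponding threshold for $(k!)^{1/k}$ in every dimension, up to a relative error of $10^{-5}$.

The closest results we know concern linear systems. Nachtigal, Reddy and Trefethen [11] showed that each of three Krylov methods can outperform the others. Greenbaum, Pták and Strakoš [7] prescribed the residual curve of GMRES, in a dimension that grows with the number of steps. Here the dimension is fixed, and infinitely many steps of several solvers are controlled at once. Paradoxes caused by aggregating rankings [6] are a different matter, since we use one problem and one measure of error.

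Several tools are borrowed. Theorem 1 uses the escape rate at a superattracting point [9], and its count is a real analogue of Gromov's entropy bound [8]. Lemma 3 uses the uncrossing argument familiar from transitive graphs [13]. Lemma 4 adapts the mutual covering argument of El Gamal and van der Meulen [5]. Theorem 3 uses markers, as in symbolic dynamics [10].

Section 2 contains the obstruction and the constructions. Section 3 gives examples, and Section 4 concludes.

## 2. Local comparison

Fix $k\geqslant2$ distinct weights $A_1,\dots,A_k$. Let $x_{n,i}$ be the iterates of (1) with weight $A_i$, started at a common point $x_0$, and put $e_{n,i}=\|x_{n,i}-x_*\|$. We use the following conditions $(\mathcal C)$.

$(\mathcal C_1)$ $F$ is of class $C^\infty$ on the open set $\Omega$, $F(x_*)=0$, and $F'(x_*)$ is invertible.

$(\mathcal C_2)$ All $k$ sequences are defined and converge to $x_*$. For some $C>1$,
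$$0<C^{-1}e_{n,i}^6\leqslant e_{n+1,i}\leqslant Ce_{n,i}^6\qquad(n\geqslant1,\ 1\leqslant i\leqslant k).$$

$(\mathcal C_3)$ There is $\lambda>1$ such that, for each $n\geqslant1$, any two of $e_{n,1},\dots,e_{n,k}$ differ by a factor of at least $\lambda$.

The *ranking* at step $n$ is the permutation $\sigma_n$ for which $e_{n,i}$ is the $\sigma_n(i)$-th smallest error. A *word* is a finite string of rankings. We write $T$ for the map $x_n\mapsto x_{n+1}$ defined by (1).

**Lemma 1.** *Under $(\mathcal C_1)$, there is a homogeneous polynomial map $P$ of degree six, possibly zero, such that*
$$T(x_*+h)=x_*+P(h)+O(\|h\|^7).\tag{3}$$
*If $x_*=0$ and $F(x)=x+C_3(x)+C_4(x)+O(\|x\|^5)$, with $C_j$ homogeneous of degree $j$, then for every weight*
$$P(x)=-\tfrac1{27}C_3'(x)C_4(x).\tag{4}$$

**Proof.** The order is known from [1]; we include the calculation in order to obtain (4). Write $O_j=O(\|x-x_*\|^j)$, and put
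$$u=F'(x)^{-1}F(x),\qquad D_j=F'(x)^{-1}F^{(j)}(x)/j!,\qquad W=F'(x)^{-1}F'(y)-I.$$
Then $V=(2I+W)^{-1}$. Taylor's formula and (2) give
$$W=-\tfrac43D_2u+\tfrac43D_3u^2+O_3,\qquad A(V)=I-\tfrac34W+\tfrac98W^2+O_3.$$
Both $A(V)u$ and $x-x_*$ equal $u+D_2u^2+2D_2(u,D_2u^2)-D_3u^3+O_4$. Hence $z-x_*=O_4$. Moreover,
$$6V-2I=I+2D_2u+O_2,\qquad F'(x)^{-1}F(z)=(I-2D_2u+O_2)(z-x_*).$$
Thus $T(x)-x_*=O_6$. Since $T$ is smooth near $x_*$, (3) follows.

In the special case,
$$u=x-2C_3-3C_4+O_5,\qquad W=-\tfrac89C_3'-\tfrac{26}{27}C_4'+O_4.$$
These give $z=\frac19C_4+O_5$ and $(6V-2I)F'(x)^{-1}=I+\frac13C_3'+O_3$, which prove (4). □

We begin with the obstruction. We use the following bound [12]: $s$ real polynomials of degree at most $D$ in $m$ variables take at most $c_m(sD)^m$ different sign vectors in $\{-,0,+\}^s$, where $c_m$ depends only on $m$.

**Theorem 1.** *Under $(\mathcal C)$, at most $(C'N6^N)^{k(d-1)}$ words of length $N$ occur infinitely often in $(\sigma_n)$, where $C'$ does not depend on $N$. Consequently, if*
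$$(k!)^{1/k}>6^{d-1},\tag{5}$$
*then a sequence containing every word is not the sequence of rankings for any $F$, $x_0$ and norm satisfying $(\mathcal C)$ in dimension $d$.*

**Proof.** By $(\mathcal C_2)$, the limit $\gamma_i=\lim_n6^{-n}\log e_{n,i}$ exists, and
$$|\log e_{n,i}-6^n\gamma_i|\leqslant\tfrac15\log C.$$
The vectors $u_{n,i}=\exp(-6^n\gamma_i)(x_{n,i}-x_*)$ therefore lie in a compact set $K\subset X\setminus\{0\}$. By (3),
$$u_{n+1,i}=P_i(u_{n,i})+o(1).\tag{6}$$
Let $K_i$ be the compact set of points whose whole forward orbit under $P_i$ lies in $K$.

Each ray from the origin meets $K_i$ at most once. Indeed, if $u,tu\in K_i$ with $t>0$, then $t^{6^n}$ is bounded above and away from zero, so $t=1$. Hence, on $K_i$, the number $\log\|u\|$ is a uniformly continuous function of $u/\|u\|_\infty$, where $\|\cdot\|_\infty$ refers to a fixed basis.

For a large integer $Q$, consider the linear forms
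$$u^{(a)}-(q/Q)u^{(a')},\qquad 1\leqslant a,a'\leqslant d,\quad q\in\mathbb Z,\quad |q|\leqslant Q,$$
in the coordinates of $u$. Their signs determine $u/\|u\|_\infty$ to within $1/Q$. Choose $Q$ so that any two points $u,u'$ of the same $K_i$ with equal sign vectors satisfy
$$\big|\log\|u\|-\log\|u'\|\big|<\log\lambda.\tag{7}$$

Take a word of length $N$ that occurs infinitely often. Along a subsequence of its starting positions, $(u_{n,1},\dots,u_{n,k})$ converges to some $(u_1,\dots,u_k)$. By (6), the subsequent normalized iterates converge to the iterates $P_i^m(u_i)$, and $u_i\in K_i$. Attach to the word the signs of all our forms at the points $P_i^m(u_i)$, for $0\leqslant m<N$ and $1\leqslant i\leqslant k$.

Different words receive different signs. To see this, let $(u_i')$ belong to a second such word. At some position $m$, the two words order a pair $i,j$ oppositely. Both words recur, so $\gamma_i=\gamma_j$. After interchanging $i$ and $j$ if necessary, $(\mathcal C_3)$ gives
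$$\|P_i^m(u_i)\|\geqslant\lambda\|P_j^m(u_j)\|,\qquad \|P_j^m(u_j')\|\geqslant\lambda\|P_i^m(u_i')\|.\tag{8}$$
Thus (7) fails either for $P_i^m(u_i),P_i^m(u_i')$ or for $P_j^m(u_j),P_j^m(u_j')$.

For each $i$ we have recorded the signs of $O(N)$ homogeneous polynomials in $u_i$ of degree at most $6^N$. Positive scaling does not change these signs, so we may restrict $u_i$ to the $2d$ faces of a cube. For $d\geqslant2$, the sign bound in $d-1$ variables leaves at most $(C'N6^N)^{d-1}$ possibilities for each $i$. For $d=1$, all points of $K_i$ have the same norm. Then (8) is impossible, and only one word of length $N$ recurs.

Finally, a sequence containing every word contains each of the $(k!)^N$ words of length $N$ infinitely often. Letting $N\to\infty$ gives $k!\leqslant6^{k(d-1)}$. □

We turn to the constructions. Call a polynomial map $F$ *$\varepsilon$-small* if it has degree at most $k+12$, $F(0)=0$, $F'(0)=I$, and all coefficients of $F(x)-x$ in a fixed basis have modulus less than $\varepsilon$.

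Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Write points of $\mathbb K\times\mathbb R^m$ as $(\xi,s)$, and put $\Gamma=\{\pm1,\pm3,\pm5\}$. A *model sequence* is a sequence $w_n=(\zeta_n,a_n)$, $n\geqslant1$, with
$$|\zeta_n|=1,\qquad \zeta_{n+1}=\zeta_n^6,\qquad a_n\in\Gamma^m.$$
The $a_n$ are otherwise unrestricted. For $w=(\zeta,a)$, let
$$Q_\delta(w)=\{(\xi,s):|\xi-\zeta|\leqslant\delta,\ \|s-a\|_\infty\leqslant6\delta\}.$$

**Lemma 2.** *Let $X=\mathbb K\times\mathbb R^m$, $x_0\neq0$ and $\varepsilon,\delta>0$. For any $k$ model sequences $(w_{n,i})$, there are an $\varepsilon$-small $F$, a number $\rho>0$, and positive numbers $t_n\to0$ with $t_{n+1}=\rho^5t_n^6$, such that*
$$x_{n,i}/t_n\in Q_\delta(w_{n,i})\qquad(n\geqslant1,\ 1\leqslant i\leqslant k).$$

**Proof.** We may assume that $\delta$ is small.

*The leading term.* For $\Lambda>0$, define
$$
\begin{aligned}
C_3(\xi,s)&=\Big(\tfrac13\xi^3,\ \big(\tfrac13s_j^3-|\xi|^2s_j\big)_{j\leqslant m}\Big),\\
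C_4(\xi,s)&=-27\Big(\xi^4,\ \big(\Lambda(s_j^2-9|\xi|^2)(s_j^2-25|\xi|^2)\big)_{j\leqslant m}\Big).
\end{aligned}
$$
The map (4) is then
$$P(\xi,s)=\Big(\xi^6,\ \Big(\Lambda\prod_{a\in\Gamma}(s_j-a|\xi|)-2s_j\operatorname{Re}(\bar\xi\xi^4)\Big)_{j\leqslant m}\Big).$$

Let $w=(\zeta,a)$ with $|\zeta|=1$ and $a\in\Gamma^m$. We claim that, for large $\Lambda$ independent of $w$, the map $P$ has a continuous right inverse
$$\Psi_w:\{(\xi',s'):|\xi'-\zeta^6|\leqslant2\delta,\ \|s'\|_\infty\leqslant6\}\to Q_\delta(w).\tag{9}$$
Take $\xi=\zeta(\xi'/\zeta^6)^{1/6}$ with the principal root, so that $|\xi-\zeta|\leqslant\delta$. On the interval of radius $\delta$ about $a_j|\xi|$, the product in the formula for $P$ vanishes at the centre, and its derivative is bounded away from zero. For large $\Lambda$, the corresponding component of $P$ is therefore strictly monotone there, and its range contains $[-6,6]$. This determines $s_j$ continuously, with $|s_j-a_j|\leqslant6\delta$. Fix such a $\Lambda$.

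*The first step.* For small $\beta,\gamma>0$, with $\gamma$ much smaller than $\beta$, set
$$\eta=\frac{1+2\beta}3,\qquad v=\frac1{2+\gamma},\qquad \mu=6v-2,\qquad \tau_i=1-(1-\beta)A_i(v).$$
The $A_i$ are distinct rational functions, so the $\tau_i$ are distinct for all small $\gamma>0$. They tend to $\beta$ as $\gamma\to0$. Hence the polynomials
$$M_0=t^5,\qquad M_1=(t-1)^2,\qquad M_2=(t-\eta)^2,\qquad M_3=\prod_i(t-\tau_i)$$
are pairwise coprime. Let $E_j$ be the polynomial of degree at most $k+8$ that is $1$ modulo $M_j$ and $0$ modulo the other three. Let $L_i$ have degree at most $k+8$, be divisible by $M_0M_1M_2$, equal $1$ at $\tau_i$, and vanish at the other $\tau_j$.

Choose a linear form $\ell$ with $\ell(x_0)=1$. For $p=(p_1,\dots,p_k)\in X^k$, define
$$F_p(x)=x+E_0\big(\rho^2C_3(x)+\rho^3C_4(x)\big)-\beta E_1x_0+\gamma E_2x+(\mu^{-1}-1)E_3x-\mu^{-1}\sum_iL_ip_i,\tag{10}$$
where the scalar factors $E_j$ and $L_i$ are evaluated at $\ell(x)$. Successively,
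$$F_p(x_0)=(1-\beta)x_0,\quad F_p'(x_0)=I,\quad y_0=\eta x_0,\quad F_p'(y_0)=(1+\gamma)I,\quad V_0=vI.$$
For the $i$-th solver, $z_0=\tau_ix_0$ and $F_p(z_0)=(z_0-p_i)/\mu$. The operator in the last line of (1) is $\mu I$, and so
$$x_{1,i}=p_i.\tag{11}$$

The coefficients of $E_1$ and $E_2$ remain bounded as $\beta,\gamma\to0$. For fixed $\beta$, those of $E_3$ remain bounded as $\gamma\to0$, because the limit $(t-\beta)^k$ of $M_3$ is coprime to $M_0M_1M_2$. Choosing $\beta$, then $\gamma$, then $\rho$ small, we make $F_p$ $\varepsilon$-small for all $p$ in a neighbourhood of zero.

*The later steps.* Near zero, $F_p(x)=x+\rho^2C_3(x)+\rho^3C_4(x)+O(\|x\|^5)$. Let $T_{i,p}$ be the iteration map of the $i$-th solver for $F_p$. Choose $t_1>0$ small and put $t_{n+1}=\rho^5t_n^6$. By Lemma 1,
$$t_{n+1}^{-1}T_{i,p}(t_nu)=P(u)+R_{n,i}(u,p).$$
The remainder is continuous. It is $O(t_n)$ uniformly for bounded $u$ and $p$, since $T_{i,p}(x)$ is smooth in $(p,x)$ for small $x$. Take $t_1$ so small that the remainder has Euclidean norm at most $\delta$ on all the sets $Q_\delta(w)$, and that $F_p$ is $\varepsilon$-small whenever $p_i\in t_1Q_\delta(w_{1,i})$ for all $i$.

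On the compact convex set $\prod_{n,i}Q_\delta(w_{n,i})$, with the product topology, consider the map
$$(u_{n,i})\longmapsto\Big(\Psi_{w_{n,i}}\big(u_{n+1,i}-R_{n,i}(u_{n,i},p)\big)\Big),\qquad p_j=t_1u_{1,j}.$$
By (9), it is a continuous self-map. The Schauder–Tychonoff theorem gives a fixed point. At this point, $T_{i,p}(t_nu_{n,i})=t_{n+1}u_{n+1,i}$. Together with (11), this yields $x_{n,i}=t_nu_{n,i}$ for all $n\geqslant1$. □

We say that $X$ *realizes all rankings* if there is $\lambda>1$ with the following property. For every $x_0\neq0$, every $\varepsilon>0$ and every sequence $(\sigma_n)_{n\geqslant1}$, some $\varepsilon$-small $F$ satisfies $(\mathcal C)$ with $x_*=0$, this $\lambda$, and the rankings $\sigma_n$.

To prove this property, it suffices to find, for each $(\sigma_n)$, model sequences whose norms $\|w_{n,i}\|$ have ranking $\sigma_n$ and are separated by a fixed factor greater than $\lambda$. Indeed, apply Lemma 2 with small $\delta$. The ratios $e_{n,i}/t_n$ are uniformly close to $\|w_{n,i}\|$, which gives both $(\mathcal C_2)$ and $(\mathcal C_3)$.

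**Theorem 2.** *If $2\leqslant k\leqslant6^{d-1}$, every normed space of dimension $d$ realizes all rankings. If $k=2$, the factor $\lambda$ can be arbitrarily large.*

**Proof.** Take $\mathbb K=\mathbb R$, $m=d-1$ and $\zeta_n=1$. The form $g(\xi,s)=6^m\xi+\sum_j6^{j-1}s_j$ takes distinct positive values at the $6^m$ points $(1,a)$, $a\in\Gamma^m$. Fix a nonzero $f\in X$. Identify $\mathbb R\times\mathbb R^m$ with $X$ by an isomorphism close to the rank-one map $w\mapsto g(w)f$. The points $(1,a)$ then have distinct norms. Select $k$ of them, and at step $n$ assign them to the solvers in the order $\sigma_n$.

For $k=2$, use instead a form $g$ that vanishes at exactly one of two selected points. The ratio of their norms can then be made arbitrarily large. □

Since $(k!)^{1/k}\sim k/e$, Theorems 1 and 2 leave a gap of a factor of about $e$. The proof of Theorem 2 gives each solver $k$ choices per step. We shall reduce this to about $(k!)^{1/k}$ by planning many steps together.

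Below, $\{y\}$ is the fractional part of $y$ and $h$ denotes differential entropy. We use the chain rule, submodularity of entropy, and the fact that conditioning does not increase entropy [4]. Put $c=\log6-5\cdot10^{-6}$, and consider positive integers $b,k$ with
$$(k!)^{1/k}\leqslant6b(1-10^{-5}).\tag{12}$$

**Lemma 3.** *Assume (12), and that either $(b,k)=(1,13)$ or $k\geqslant15b$. Let $Y_1<\dots<Y_k$ be the order statistics of $k$ independent uniform points of $(0,b)$. Then, for each nonempty $S\subset\{1,\dots,k\}$, the vector $(\{Y_r\})_{r\in S}$ has a bounded density, and its entropy is at least $-c|S|$.*

**Proof.** Reducing a bounded, compactly supported density modulo one gives a bounded density. Thus all entropies below are finite.

Let $G_1,\dots,G_{k+1}$ be the lengths of the intervals into which the $Y_r$ divide $(0,b)$. They are uniformly distributed on the simplex $\sum G_r=b$. Take an independent uniform point $Z_0\in\mathbb R/\mathbb Z$, and put $Z_r=Z_0+Y_r$ modulo one. Since $b$ is an integer, the law of $(Z_r)$ is invariant under cyclic shifts of $r\in\mathbb Z/(k+1)\mathbb Z$. For a nonempty set $S$ of such indices, define
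$$\Phi(S)=-h\big((Z_r)_{r\in S}\big)-c(|S|-1).$$
It suffices to prove $\Phi\leqslant0$ and apply this to $S\cup\{0\}$. Clearly, $\Phi=0$ on singletons.

*The full set.* We have $\Pr(G_1\geqslant n)\leqslant e^{-15n}$ for integers $n\geqslant1$. Comparison with the geometric distribution of ratio $e^{-15}$ bounds the discrete entropy of $\lfloor G_1\rfloor$ by
$$-\log(1-e^{-15})+\frac{15}{e^{15}-1}<5\cdot10^{-6}.$$
Also, $h(G_1,\dots,G_k)=\log(b^k/k!)$. Passing to fractional parts loses at most the entropy of the integer parts. By (12),
$$-h(Z_0,\dots,Z_k)=-h(\{G_1\},\dots,\{G_k\})\leqslant\log(k!/b^k)+5\cdot10^{-6}k\leqslant ck.$$
Thus $\Phi\leqslant0$ on the full set.

*An isolated index.* Fix $r$. Let $\mathcal F$ be generated by $Z_{r-2}$ and all gaps except the four between the indices $r-2$ and $r+2$. It determines the sum $L$ of these four gaps, and every $Z_j$ with $j\notin\{r-1,r,r+1\}$. Moreover, $Z_r=Z_{r-2}+LU$, where $U$ is independent of $\mathcal F$ and has density $6u(1-u)$ on $(0,1)$.

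If $L\leqslant1$, the conditional entropy of $Z_r$ is $\log L+\frac53-\log6$, which exceeds $\log L-0.126$. If $L>1$, the density of $LU$ is unimodal with maximum $3/(2L)$. Its reduction modulo one is then at most $1+3/(2L)$, and the conditional entropy is at least $\log L-L$. Hence
$$-h(Z_r\mid\mathcal F)\leqslant0.126-\mathbb E\log L+\mathbb E(L\mathbf 1_{L>1}).$$

The variable $L/b$ has the beta distribution with parameters $4$ and $k-3$. Since $13\leqslant k<6eb$,
$$-\mathbb E\log L=\sum_{j=4}^k\frac1j-\log b\leqslant\log\frac kb+0.62-\frac{11}6<\log6-0.213.$$
The term $\mathbb E(L\mathbf 1_{L>1})$ vanishes if $b=1$. Otherwise it is at most $\mathbb EL^4\leqslant840/15^4<0.017$. Therefore
$$-h(Z_r\mid\mathcal F)<\log6-0.07<c.\tag{13}$$

*Arbitrary sets.* Suppose that $\max\Phi>0$, and let $S$ be a maximizer of largest size. It is neither a singleton nor the full set. Its shift $S+1$ is also a maximizer. If $S$ meets $S+1$, submodularity gives
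$$\Phi\big(S\cup(S+1)\big)+\Phi\big(S\cap(S+1)\big)\geqslant2\max\Phi.$$
The union is then a maximizer. Hence $S=S+1$, so $S$ is the full set, a contradiction.

Thus $S$ contains no two neighbours. For $r\in S$, the variables indexed by $S\setminus\{r\}$ are determined by $\mathcal F$. Now (13) gives $\Phi(S\setminus\{r\})>\Phi(S)$, again a contradiction. □

**Lemma 4.** *Assume (12), with $b=1$ or $b\geqslant6$. There is $\kappa<6$ such that, for all large $N$, some set $\mathcal D\subset[0,1)^N$ with at most $\kappa^N$ elements has the following property. For every word $(\sigma_1,\dots,\sigma_N)$, there are $\alpha_1,\dots,\alpha_k\in\mathcal D$ and integers $0\leqslant j_{n,i}<b$ such that, for each $n$, the numbers*
$$j_{n,i}+\alpha_i(n),\qquad1\leqslant i\leqslant k,$$
*are distinct and have ranking $\sigma_n$.*

**Proof.** The assertion for one $k$ implies it for smaller $k$. We may therefore replace $k$ by $13$ if $b=1$, and by $\max(k,15b)$ if $b\geqslant6$. This preserves (12), because $13!/6^{13}<0.48$ and $(n!)^{1/n}<1.04\,n/e$ for $n\geqslant90$. So Lemma 3 applies. Choose $c'$ and $\kappa$ with $c<c'<\log\kappa<\log6$.

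Fix a word. Call $(\alpha_1,\dots,\alpha_k)$ *good* if the required integers exist. Take independent copies $Y^{(n)}$ of the order statistics, and put $\alpha_i(n)=\{Y^{(n)}_{\sigma_n(i)}\}$. This random tuple is almost surely good. Let $f$ be its density, and let $f_S$ be the marginal density of $(\alpha_i)_{i\in S}$.

Under $f$, the variable $\log f_S$ is a sum of $N$ independent variables. Their means are at most $c|S|$ by Lemma 3, and their variances are uniformly bounded because their densities are bounded. Let $E$ be the set of good tuples satisfying $f_S\leqslant e^{c'|S|N}$ for every nonempty $S$. Chebyshev's inequality gives $\int_Ef\geqslant\frac12$ for large $N$, uniformly in the word.

Now draw $k$ lists, each of $M=\lceil e^{c'N}\rceil$ uniform points of $[0,1)^N$, all independently. Let $Z$ be the average of $f\mathbf 1_E$ over the $M^k$ tuples formed by taking one point from each list. Then $\mathbb EZ\geqslant\frac12$. Group pairs of tuples according to the set $S$ of lists from which they take the same entry. This gives
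$$\mathbb EZ^2\leqslant\sum_SM^{-|S|}\int\Big(\int f\mathbf 1_E\,d\alpha_{S^c}\Big)^2d\alpha_S\leqslant2^k,$$
since the inner integral is at most $\min(f_S,e^{c'|S|N})$, where $f_\varnothing=1$. By the Cauchy–Schwarz inequality, the lists contain a good tuple with probability at least $2^{-k-2}$.

Repeat the drawing $J=\lceil2^{k+2}(N\log k!+1)\rceil$ times. The drawings do not depend on the word, and a given word is missed by all of them with probability at most $e^{-1}(k!)^{-N}$. Hence some outcome serves every word. The union of its lists has at most $kJM\leqslant\kappa^N$ elements for large $N$. □

**Theorem 3.** *If $k\geqslant2$ and*
$$(k!)^{1/k}\leqslant(1-10^{-5})6^{d-1},\tag{14}$$
*then $\mathbb R^d$, with a suitable norm depending only on $k$ and $d$, realizes all rankings.*

**Proof.** Condition (14) forces $d\geqslant2$. Take $\mathbb K=\mathbb C$, $m=d-2$ and $b=6^m$. Let $\kappa$ be given by Lemma 4.

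*Storing $\mathcal D$ in an angle.* Choose an integer $l$ with $6^{l/(l+1)}>\kappa$. A *block* is a string of base-six digits of the form
$$0^{l+1}\,1\,U_1\,1\,U_2\,1\cdots U_r\,1,$$
where each $U_j$ is any string of $l$ digits. There are $6^{lr}$ blocks, each of length $N=l+2+r(l+1)$. Fix $r$ so large that Lemma 4 applies and $6^{lr}\geqslant\kappa^N$. Label the blocks by elements of $\mathcal D$, using every element.

Let $\Theta$ be the set of numbers whose base-six expansions are shifts of infinite concatenations of blocks. It is a compact subset of $(0,1)$. Each of its points has a unique expansion, so the digits depend continuously on the point.

In such an expansion, the string $0^{l+1}$ occurs only at the start of a block. Suppose that its first occurrence is preceded by $N-n$ digits, where $1\leqslant n\leqslant N$, and that the block starting there has label $\alpha$. Define $\varphi(\theta)=\alpha(n)$. The function $\varphi$ is locally constant on $\Theta$. Hence there is $\Delta\in(0,\frac12)$ such that, for $\theta,\theta'\in\Theta$,
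$$|\theta-\theta'|\leqslant1-\Delta,\qquad\text{and}\qquad|\theta-\theta'|\geqslant\Delta\ \text{ if }\ \varphi(\theta)\neq\varphi(\theta').\tag{15}$$

*The norm.* The form $\psi(s)=\frac12\sum_{j=1}^m6^{j-1}s_j$ maps $\Gamma^m$ onto the numbers $j-(b-1)/2$, $0\leqslant j<b$. For small $\nu>0$, put
$$\ell_\theta(\xi,s)=(1+\nu\varphi(\theta))\operatorname{Re}(e^{-\mathrm i\pi\theta}\xi)+\nu\psi(s),$$
$$\|x\|=\max\Big\{\nu|x|,\ \sup_{\theta\in\Theta}|\ell_\theta(x)|\Big\},$$
where $|x|$ is the Euclidean norm. We claim that
$$\|(e^{\mathrm i\pi\theta'},a)\|=1+\nu\big(\varphi(\theta')+\psi(a)\big)\qquad(\theta'\in\Theta,\ a\in\Gamma^m).\tag{16}$$

The value of $\ell_\theta$ at this point is $(1+\nu\varphi(\theta))\cos\pi(\theta-\theta')+\nu\psi(a)$. By (15), it is always at least $-\cos\pi\Delta-O(\nu)$. If $\varphi(\theta)\neq\varphi(\theta')$, it is at most $\cos\pi\Delta+O(\nu)$. If $\varphi(\theta)=\varphi(\theta')$, it is at most the right side of (16), with equality at $\theta=\theta'$. This proves (16) for small $\nu$.

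*The model sequences.* Cut the prescribed sequence of rankings into words of length $N$, and apply Lemma 4 to each word. For the $i$-th solver, let the expansion of $\theta_i$ consist of an arbitrary block, followed by blocks labelled with that solver's successive vectors $\alpha_i$. Put $\theta_{n,i}=\{6^n\theta_i\}$. As $n=1,2,\dots$, the values $\varphi(\theta_{n,i})$ run through the coordinates of these vectors in order. Thus there are integers $0\leqslant j_{n,i}<b$ for which the numbers $j_{n,i}+\varphi(\theta_{n,i})$ are distinct and have ranking $\sigma_n$.

Choose $a_{n,i}\in\Gamma^m$ with $\psi(a_{n,i})=j_{n,i}-(b-1)/2$, and set
$$w_{n,i}=(-1)^{\lfloor6^n\theta_i\rfloor}\big(e^{\mathrm i\pi\theta_{n,i}},a_{n,i}\big).$$
The first component is $\exp(\mathrm i\pi6^n\theta_i)$, and $\Gamma=-\Gamma$, so these are model sequences. By (16), their norms have ranking $\sigma_n$. The norms belong to a fixed finite set of positive numbers, so distinct ones are separated by a fixed factor. Lemma 2 completes the proof. □

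**Remark 1.**

(a) Theorem 1 uses only the expansion (3). It applies to any $k$ iterations with such an expansion, whether or not they belong to the family (1).

(b) The factor $\lambda$ obtained in Theorem 3 may be very close to one.

(c) The choices $A(V)=I$ and $A(V)=2V$ tabulated in [2] do not satisfy (2), and are not covered here.

## 3. Examples

**Example 3.1.** Take $\Omega=\{x:\|x\|<1\}$ and an $\varepsilon$-small $F$. On $\Omega$,
$$\|F'(x)-F'(x')\|=O(\varepsilon)\|x-x'\|,\qquad\|I-A_i(V)\|=O(\varepsilon)\|x\|.$$
For small $\varepsilon$, all the systems of Theorems 2 and 3 therefore satisfy the criteria of [2], for all $k$ weights, with the same functions
$$\omega_0(s)=\omega(s)=q(s)=s,\qquad\omega_1(s)=1+s.$$
At $s=0.1$, the increasing functions $g_1,g_2,g_3$ of [2] are less than $0.45$, $0.18$ and $0.05$, respectively. So the radius of [2] exceeds $0.1$.

Fix $x_0$ with $0<\|x_0\|\leqslant0.1$. These criteria and this starting point are compatible with every sequence of rankings. In particular, no sharpening of the error bounds under these criteria can tell which solver has the smaller error at any step. For two solvers in the Euclidean plane, one can be a million times more accurate at every prime-numbered step, and the other a million times more accurate at every remaining step.

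**Example 3.2.** Let $k_d$ be the largest number of solvers for which every sequence of rankings occurs under $(\mathcal C)$ in some normed space of dimension $d$. Theorem 1 gives $k_1=1$. In each row of Table 1, the listed value satisfies (14), and the next integer satisfies (5). These values are therefore exact, whichever distinct weights are used.

| $d$ | $k_d$ | $k!/6^{k(d-1)}$ at $k=k_d$ | the same at $k=k_d+1$ |
|---|---|---|---|
| 2 | 13 | 0.48 | 1.11 |
| 3 | 94 | 0.55 | 1.46 |
| 4 | 583 | 0.97 | 2.62 |

Table 1: Example 3.2, with ratios rounded to two decimals.

**Example 3.3.** In a larger dimension, one fixed system produces every sequence of rankings as the starting point varies. Let $X$ be as in Theorem 2 or 3. Give $\mathbb R\times X^k\times X$ the maximum of the norms of its factors, and write $x=(t,p,u)$. Use the notation of Lemma 2 with $\beta=0$ and $\rho=1$. For small $\gamma>0$, the numbers $\tau_i=1-A_i(v)$ are distinct and nonzero. Define
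$$F(x)=\big(1+\gamma E_2(t)+(\mu^{-1}-1)E_3(t)\big)x+\Big(0,\ 0,\ E_0(t)\big(C_3(u)+C_4(u)\big)-\sum_i\frac{L_i(t)}{\mu\tau_i}p_i\Big).$$
The calculation leading to (11) shows that the $i$-th solver sends $(1,p,0)$ to $(0,0,p_i)$. On the invariant subspace $t=0$, $p=0$, the system is $u+C_3(u)+C_4(u)$. The last part of the proof of Lemma 2 supplies a suitable $p$ for each sequence of rankings. For this example we do not claim that the starting points lie in the ball of [2].

## 4. Conclusions

A common set of first-derivative criteria can guarantee convergence of the solvers (1), but it cannot in general rank their errors. For runs of exact order six with separated errors, whether all sequences of rankings can occur depends on the size of $(k!)^{1/k}$ relative to $6^{d-1}$. When the norm may be chosen, only the narrow interval between (14) and (5) is left undecided. For a prescribed norm, such as the Euclidean one, the largest number of solvers lies between $6^{d-1}$ and $e\cdot6^{d-1}$; we have not determined it for $d\geqslant2$.
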